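\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lm}{\lambda_{\min}}
\title{Can Copositivity Characterize the Spherically Convex Non-Homogeneous Quadratic Functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a proper cone $K\subseteq\R^n$, consider the non-homogeneous quadratic functions that are spherically convex on the set of unit vectors in the interior of $K$. We prove that if $n\ge107$, then there is no cone $K$ for which these functions can be characterized by finitely many semidefinite and copositivity constraints. This holds whatever the size of the constraints, and even if auxiliary variables and case distinctions are allowed. Every sufficient condition of this kind misses an open set of spherically convex functions. For circular cones, such as the Lorentz cone, and for polyhedral cones, such as the nonnegative orthant, the conclusion holds for all $n\ge5$. On circular cones, spherical convexity can nevertheless be decided in polynomial time.
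\end{abstract}

\section{Introduction}

This paper takes up a problem posed by Bolton and N\'emeth \cite{BN}. They ask for explicit conditions under which
\[f(x)=\ip{Ax}{x}+\ip bx+c\]
is geodesically convex on the part of the unit sphere inside a cone $K$, and they single out the Lorentz cone.

In Euclidean space the answer is that $A$ is positive semidefinite. For $b=0$, Ferreira and N\'emeth \cite{FN} found equally simple answers on the sphere: $A=\lambda I$ for the nonnegative orthant, and $A=\diag(a,\lambda,\dots,\lambda)$ with $a\le\lambda$ for the Lorentz cone. For general $b$, the equivalent conditions in \cite{BN} must be tested at infinitely many points, apart from special cases. The finite sufficient conditions given there use linear inequalities, extreme eigenvalues and copositivity. For example, on the orthant it suffices that $b\le0$ and that
\begin{equation}\label{eq:bn}
2(\lm(A)I-A)-\diag(b)\quad\text{is copositive}
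\end{equation}
\cite[Theorem 4]{BN}. We ask whether a condition built from these ingredients can also be necessary, at least on a well chosen cone. There are three reasons to ask.

\begin{enumerate}
\item Such a condition would allow spherical convexity to be imposed exactly as a constraint in a conic program, as is done with Euclidean convexity.
\item A positive answer is plausible for the Lorentz cone. Quadratic minimization over a spherical cap has an exact semidefinite formulation \cite{SZ}.
\item The earlier negative results that we know of concern semidefinite constraints. Scheiderer \cite{Sch} found the first convex semialgebraic sets with no semidefinite representation. Bodirsky, Kummer and Thom \cite{BKT} showed that the copositive cones of order at least five are among them, and Nishijima \cite{Nis} extended this to copositivity over symmetric cones of rank at least five. These results do not exclude criteria such as \eqref{eq:bn}, and the Lorentz cone has rank two.
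\end{enumerate}

Call $K$ \emph{testable} if finitely many sufficient conditions, each a finite system of linear, semidefinite and copositivity constraints with auxiliary variables, together recognize a dense subset of the spherically convex quadratic functions. Section 3 gives the formal definition. Our findings are the following.

\begin{enumerate}
\item If $n\ge5$, then no circular cone and no polyhedral proper cone in $\R^n$ is testable (Theorem~\ref{th:five}).
\item If $n\ge107$, then \emph{no proper cone in $\R^n$ is testable} (Theorem~\ref{th:all}).
\item In these cases no fixed degree of sum-of-squares certificates proves spherical convexity for all the functions that have it (Corollary~\ref{cor:main}).
\item On circular cones spherical convexity is decidable in polynomial time (Proposition~\ref{prop:poly}). This is a direct application of \cite{GP}, and it shows that the obstruction is not computational hardness.
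\end{enumerate}

The proofs follow Scheiderer's strategy of examining a representation near a generic point \cite{Sch}, in the form given by Fawzi \cite{Faw}, and use the factorization principle of \cite{GPT}. The main work is geometric. We construct spherically convex functions whose Hessian is almost singular near one boundary point. At the third order of a perturbation expansion, the Hessian contains the square of a cubic whose zero set has a cusp. We then show that such a cusp is incompatible with any copositive description.

The remaining sections are arranged as follows.
\begin{itemize}
\item[-] Section 2 fixes notation and recalls some semialgebraic geometry.
\item[-] Section 3 recalls the Hessian criterion and finds the boundary points at which we work.
\item[-] Section 4 proves the obstruction and the theorems.
\item[-] Section 5 discusses the scope of the results and some open questions.
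\end{itemize}

\section{Basic terminology}

Let $n\ge3$. The unit spheres of $\R^n$ and $\R^3$ are denoted by $\Sp$ and $\Sp^2$. For a symmetric matrix $A$ we write $A[x]=\ip{Ax}x$. The orthogonal projection onto a subspace $W$ is $P_W$.

A cone $K\subseteq\R^n$ is \emph{proper} if it is closed, convex, pointed and has interior points. Its dual cone is $K^*$. A \emph{facet} is a face of dimension $n-1$. A \emph{circular cone} is a cone
\begin{equation}\label{eq:circ}
\{x:\ip ex\ge\sqrt r\,\|x\|\},\qquad 0<r<\|e\|^2 .
\end{equation}
The Lorentz cone corresponds to $e=(1,0,\dots,0)^\top$ and $r=1/2$.

A symmetric matrix $M$ of order $N$ is \emph{copositive} if $M[x]\ge0$ for all $x\in\R^N_+$. A \emph{copositive shadow} is a set of the form
\[\{x:\ M(x,y)\text{ is copositive for some }y\},\]
where $M$ is an affine map, in finitely many variables, with values in the symmetric matrices of some order. Block diagonal matrices encode finite systems, and blocks of order one encode linear constraints. A matrix $M$ is positive semidefinite exactly when $\left(\begin{smallmatrix}M&-M\\-M&M\end{smallmatrix}\right)$ is copositive. Thus every semidefinitely representable set is a copositive shadow. So is the set defined by \eqref{eq:bn}: replace $\lm(A)$ by a variable $t$ with $A-tI\succeq0$.

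We use the standard properties of semialgebraic sets, namely the Tarski--Seidenberg theorem, semialgebraic choice, analytic stratification and the dimension formula for fibres \cite{BCR}. \emph{Generic} means outside a semialgebraic subset of smaller dimension. A \emph{unit} at a point is a function that is real analytic near the point and positive there. Near a generic point of an analytic semialgebraic manifold, a nonnegative semialgebraic function is either identically zero or a unit. We also need Puiseux's theorem with parameters \cite{Paw}.

\begin{proposition}\label{prop:puiseux}
Let $\Omega\subseteq\R^m$ be nonempty, open and semialgebraic, and let $\varphi_1,\dots,\varphi_N$ be bounded semialgebraic functions on $\Omega\times(0,t_0)$. There are $\xi^0\in\Omega$ and an integer $J\ge1$ such that every $\varphi_i(\xi,t^J)$ extends analytically from $t>0$ to a neighbourhood of $(\xi^0,0)$.
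\end{proposition}

Suppose that the $\varphi_i$ are nonnegative, and move $\xi^0$ off the zeros of the leading coefficients in $t$. Then each extension is either zero or a power of $t$ times a unit.

\section{Preliminaries on the sphere}

From now on $K\subseteq\R^n$ is a proper cone and $A$ is symmetric. A function on $\Sp\cap\inte K$ is \emph{spherically convex} if it is convex along each minimal geodesic arc in this set. Put
\begin{gather*}
X=\{(u,v)\in\Sp\times(\Sp\cap K):\ip uv=0\},\\
F_{A,b}(u,v)=A[u]-A[v]-\tfrac12\ip bv .
\end{gather*}
The number $2F_{A,b}(u,v)$ is the second derivative of $f$ along the geodesic through $v$ with velocity $u$. This gives the following criterion; see \cite{FN} and \cite[Proposition 2]{BN}.

\begin{proposition}\label{prop:hess}
The function $f$ is spherically convex on $\Sp\cap\inte K$ if and only if $F_{A,b}\ge0$ on $X$.
\end{proposition}

Let $\cQ(K)$ be the closed convex cone of all such pairs $(A,b)$. It has $(0,-e)$ as an interior point whenever $e\in\inte K^*$. We call $K$ \emph{testable} if $\cQ(K)$ is the closure of a finite union of copositive shadows. A testable cone is semialgebraic, because $K^*=\{b:(0,-b)\in\cQ(K)\}$.

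Suppose that $K$ is semialgebraic, and let $\Sigma=\Sp\cap\partial K$. A generic point $p\in\Sigma$ is \emph{smooth}, meaning that $\Sigma$ is an analytic hypersurface of $\Sp$ near $p$. Let $\nu=\nu(p)$ be the inner unit normal at such a point, and let $T=\{p,\nu\}^\perp$. We decompose vectors as
\[x=x_0p+\bar x+x_\nu\nu,\qquad\bar x\in T.\]
For small $y\in T$ and $h\in\R$, the vector $p+y+h\nu$ lies in $K$ exactly when $h\ge\gamma(y)$, where $\gamma$ is analytic and
\[\gamma(y)=C[y]+C_3(y)+O(\|y\|^4).\]
Here $2C\succeq0$ is the second fundamental form and $C_3$ is a cubic form. The point $p$ is \emph{umbilic} if $C$ is a multiple of the identity. We call $p$ \emph{admissible} if
\begin{enumerate}[(i)]
\item $v_0>0$ for every $v\in\Sp\cap K$ with $v_\nu=0$;
\item $\lm(C)\,d(p)<1$, where $d(p)=\max\{v_\nu:v\in\Sp\cap K\}$.
\end{enumerate}
By compactness, (i) is equivalent to the existence of $L>0$ with
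\begin{equation}\label{eq:acute}
v_0+Lv_\nu\ge1/L\qquad\text{for all }v\in\Sp\cap K.
\end{equation}
Hence the admissible points form an open subset of $\Sigma$. The next lemma shows that it is never empty.

\begin{lemma}\label{lem:adm}
Every semialgebraic proper cone has an admissible point. If it has a facet, then the relative interior of that facet contains an admissible point.
\end{lemma}

\begin{proof}
For a nonzero face $K'$, let $Z(K')$ be the set of unit vectors in the relative interior of $K'$ that have positive inner product with every nonzero vector of $K'$. This set is open in $\Sp\cap K'$. It is nonempty because the interior of a proper cone meets the interior of its dual, a fact that we apply in the span of $K'$. If $K'$ is a facet, the points of $Z(K')$ have $C=0$ and are admissible.

Suppose next that $C$ is singular on an open subset of $\Sigma$. On a smaller open semialgebraic set $\Omega$ it has constant rank $j<n-2$. The image of the Gauss map $\nu|_\Omega$ has dimension $j$, and its fibres have dimension $n-2-j$. Thus $Z(K\cap\nu^\perp)$ has dimension at least $n-2-j$ for each $\nu\in\nu(\Omega)$. The faces $K\cap\nu^\perp$ are distinct, since each contains a point where $\nu$ is the only inner unit normal. The sets $Z(K\cap\nu^\perp)$ are therefore disjoint, and their union has dimension $n-2$. It contains a smooth point $p$, which satisfies (i). A geodesic arc through $p$ lies in $\Sigma$, so $\lm(C)=0$ and (ii) holds.

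In the remaining case $C$ is positive definite on a dense open semialgebraic set $\Sigma_0$ of smooth points. There $K\cap\nu^\perp$ is a ray, so (i) holds. Let $\kappa=\inf_{\Sigma_0}2\lm(C)$. If $\kappa<2$, we are done, because $d(p)\le1$. Otherwise write $\kappa=\cot r$ with $0<r<\pi/4$. We claim that $\Sp\cap K$ has diameter at most $2r$. This gives $d(p)\le\sin2r<2/\kappa$, so (ii) holds wherever $2\lm(C)$ is close enough to $\kappa$.

If the claim fails, there are interior points $v,v'$ at distance $2r'>2r$. After a small perturbation they lie on a great two-sphere that meets $\Sigma\setminus\Sigma_0$ in finitely many points, since this set has dimension at most $n-3$. The section of $K$ by that sphere is convex. By Meusnier's formula, it is bounded by finitely many analytic arcs of geodesic curvature at least $\kappa$.

Expand the segment $[v,v']$ through symmetric circular lenses with vertices $v,v'$ until it becomes a disc, and then through concentric discs. At the first contact with the boundary of the section, a circular arc of curvature at most $\cot r'<\kappa$ touches that boundary from inside, at an interior point of the arc. This is impossible, because an adjacent boundary arc bends more strongly and would enter the lens or disc.
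\end{proof}

\section{Main results}

We first show that testability gives one factorization for a dense set of the functions $F_{A,b}$. This adapts the principle of \cite{GPT}. It requires a strictly feasible copositive system. Regularization of such systems is studied in \cite{KT}, and we give a direct argument for the version we need.

\begin{lemma}\label{lem:fact}
If $K$ is testable, there is a bounded semialgebraic map $\varphi:X\to\R^N_+$ with the following property. For each $(A,b)$ in a dense subset of $\cQ(K)$, there is a copositive matrix $M$ with $F_{A,b}=M[\varphi]$ on $X$.
\end{lemma}

\begin{proof}
If $M_0$ is copositive, the orthant is a finite union of cones $V\R^m_+$ such that $V$ and $V^\top M_0V$ are entrywise nonnegative. To see this, let $r$ minimize $M_0[\cdot]$ on the standard simplex. The optimality condition gives $(M_0r)_i\ge M_0[r]\ge0$ for all $i$. Every nonnegative vector is a nonnegative multiple of $r$ plus a vector in a facet of the orthant. Apply induction to the facets, and append the column $r$ to each resulting matrix $V$.

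Now let $\mathcal S\subseteq\cQ(K)$ be a nonempty copositive shadow. It is the projection of a set $\mathcal F=\{\xi:M(\xi)\text{ copositive}\}$, where $\xi=(A,b,y)$. We work in the affine hull of $\mathcal F$ and fix an interior point $\xi^0$. Apply the first paragraph to $M(\xi^0)$, and replace $M$ by the block diagonal matrix with blocks $V^\top MV$. This preserves $\mathcal F$ and makes $M(\xi^0)$ entrywise nonnegative.

An affine function that is nonnegative on $\mathcal F$ and zero at $\xi^0$ vanishes identically. Hence $M_{ii}(\xi^0)=0$ implies $M_{ii}\equiv0$. In that case $M$ is copositive exactly when its $i$-th row is nonnegative and the complementary principal submatrix is copositive. Replace each such row and column by blocks of order one, discard the blocks that vanish at $\xi^0$, and append the constant block $1$. Now $M(\xi^0)$ is nonnegative with positive diagonal, so it is interior to the copositive cone.

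For $(u,v)\in X$, the function $\xi\mapsto F_{A,b}(u,v)$ is affine and nonnegative on $\mathcal F$. Conic duality under Slater's condition gives nonnegative vectors $x^1,\dots,x^m$ with
\[F_{A,b}(u,v)=\sum_{j=1}^mM(\xi)[x^j]\qquad\text{for all }\xi\in\mathcal F.\]
The constant block absorbs the nonnegative constant term, and Carath\'eodory's theorem bounds $m$ independently of $(u,v)$. Choose the $x^j$ semialgebraically in $(u,v)$. Evaluation at $\xi^0$ shows that they are bounded. Let $\varphi$ list all these vectors, for all the shadows in the definition of testability.
\end{proof}

The next lemma is a uniform estimate for copositive forms along curves whose velocity vanishes at a point.

\begin{lemma}\label{lem:growth}
Let $x_1(\tau,s),\dots,x_N(\tau,s)$ be units at $(0,0)$ with $\partial_sx_i(\tau,0)=0$. There are $s_0\in(0,1)$ and $L>0$ such that, for all small $\tau>0$ and all copositive $M$, the function $F(s)=M[x(\tau,s)]$ satisfies
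\begin{equation}\label{eq:growth}
F(s)\le L\Big(F(0)+s^4\max_{|s'|\le s_0}F(s')\Big)\qquad\text{for }|s|\le s_0.
\end{equation}
\end{lemma}

\begin{proof}
Choose $s_0$ and $\delta>0$ so that the $x_i$ are analytic and at least $\delta$ near $\{0\}\times[-s_0,s_0]$. Let $U_\tau$ be the span of the functions $x_i(\tau,\cdot)$ in $L^2[-s_0,s_0]$. Select a maximal subfamily whose Gram determinant $\Delta(\tau)$ is not identically zero. It is a basis of $U_\tau$ for small $\tau>0$.

If $\Delta(0)=0$, a nontrivial constant linear combination of its members vanishes at $\tau=0$. Replace a member occurring in this combination by the combination divided by $\tau$. This preserves analyticity, the vanishing of $\partial_s$ at $s=0$, and the span for $\tau>0$. It lowers the order of $\Delta$ by two. After finitely many steps $\Delta(0)>0$. The coefficients of $g\in U_\tau$ in the final basis are then bounded by a constant times $\|g\|_{L^2}$, uniformly for small $\tau$. Taylor's formula gives
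\begin{equation}\label{eq:taylor}
g(s)^2\le2g(0)^2+L's^4\|g\|_{L^2}^2\qquad(g\in U_\tau),
\end{equation}
with $L'$ independent of $\tau$.

If $\|y\|\le\delta$, then $x(\tau,0)\pm y\ge0$. Adding the two copositivity inequalities gives $F(0)+M[y]\ge0$. Hence $M+\delta^{-2}F(0)I\succeq0$, and
\[F(s)+\delta^{-2}F(0)\|x(\tau,s)\|^2\]
is a sum of squares of elements of $U_\tau$. Summing \eqref{eq:taylor} over these elements proves \eqref{eq:growth}.
\end{proof}

We shall contradict \eqref{eq:growth} with the following cubic on $\Sp^2$:
\[P(z)=z_1^3-\ell_0(z),\qquad\ell_0(z)=\frac{9z_1+3\sqrt3\,z_2}8 .\]
Its zero set has a cusp at $z^*=(\sqrt3/2,-1/2,0)$. Perturbing the square of a cubic by a function nonnegative on its zero set is a classical way to obtain polynomials that are not sums of squares; compare \cite{Ste}.

Consider maps $\Xi(\tau,\cdot):\Sp^2\to X$, defined for small $\tau>0$. Call $\Xi$ \emph{cuspidal} if, for every quadratic form $q$ with $P^2+q\ge0$ on $\Sp^2$, there are $(A_\tau,b_\tau)\in\cQ(K)$ such that
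\[F_{A_\tau,b_\tau}(\Xi(\tau,z))\longrightarrow P(z)^2+q(z)\quad\text{uniformly on $\Sp^2$ as }\tau\downarrow0.\]

\begin{lemma}\label{lem:cusp}
Let $K$ be testable and let $\varphi$ be as in Lemma~\ref{lem:fact}. Suppose that, for some integer $J\ge1$, each $\varphi_i(\Xi(\tau^J,z))$ is either zero or a power of $\tau$ times a unit at $(0,z^*)$, for $\tau>0$ and $(\tau,z)$ near $(0,z^*)$. Then $\Xi$ is not cuspidal.
\end{lemma}

\begin{proof}
On $\Gamma=\{z\in\Sp^2:P(z)=0\}$, eliminating $z_2$ gives
\[27z_3^2=(3-4z_1^2)^3 .\]
Thus $q_0(z)=\|z\|^2-\frac43z_1^2$ is nonnegative on $\Gamma$. The analytic curve
\[z(s)=\Big(\tfrac{\sqrt3}2\sqrt{1-s^2},\ -\tfrac12(1+2s^2)\sqrt{1-s^2},\ s^3\Big)\]
lies in $\Gamma$, and satisfies $z(0)=z^*$, $z'(0)=0$ and $q_0(z(s))=s^2$.

Copositivity is preserved by passing to principal submatrices and by positive diagonal congruences. We may therefore delete the zero coordinates of $\varphi(\Xi(\tau^J,z(s)))$, remove the powers of $\tau$, and apply Lemma~\ref{lem:growth}. It follows that $s\mapsto F_{A,b}(\Xi(\tau^J,z(s)))$ satisfies \eqref{eq:growth} for a dense set of $(A,b)\in\cQ(K)$. By continuity it does so for all of $\cQ(K)$.

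For every $\delta>0$, compactness gives $\vartheta>0$ with $P^2+\vartheta(q_0+\delta\|z\|^2)\ge0$ on $\Sp^2$. If $\Xi$ were cuspidal, letting $\tau\downarrow0$ and dividing by $\vartheta$ would give
\[s^2+\delta\le L\big(\delta+s^4(s_0^2+\delta)\big).\]
The constant $L$ does not depend on $\delta$. Hence $s^2\le Ls_0^2s^4$, which fails for small $s\ne0$.
\end{proof}

It remains to construct cuspidal families. Fix an admissible point $p$ and a number $\Lambda$ with $\lm(C)<\Lambda<1/d(p)$. For symmetric $A$ put $b(A)=-2(\nu+2Ap-A[p]p)$. Then
\[F_{A,b(A)}(u,v)=A[u]+\psi_A(v),\qquad\psi_A(v)=v_\nu+A[p](1-v_0)-A[v-p].\]

Given $a,\rho>0$, a \emph{frame} is a quadruple $(W,k,\lambda,\chi)$. Here $W$ is a three-dimensional subspace of $p^\perp$, the vector $k\in\Sp$ is orthogonal to $p$ and $W$, and
\[\|k-\nu\|\le\rho,\qquad\rho\le\lambda\le\Lambda,\qquad\lambda\chi^2=a.\]
The frames form a compact set. To each we attach the matrices $B$ and $A_0$ given by
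\[B=\rho(I-pp^\top-P_W)+(\lambda-\rho)kk^\top,\qquad A_0[x]=B[x+\chi x_0k].\]
The following lemma is where admissibility is used. It controls the Hessian on the whole of $K$.

\begin{lemma}\label{lem:pos}
There are $a,\rho,\delta\in(0,1)$, with $\rho<a/2$ and $\lm(C)+a/2<\Lambda$, such that
\[\psi_A(v)\ge\delta\|v-p\|^2\qquad(v\in\Sp\cap K)\]
whenever $\|A-A_0\|\le\delta$ for some frame.
\end{lemma}

\begin{proof}
Let $A_*[x]=(\sqrt\lambda\,x_\nu\pm\sqrt a\,x_0)^2$ with $0\le\lambda\le\Lambda$. By \eqref{eq:acute},
\begin{align*}
\psi_{A_*}(v)&=v_\nu\big(1-\lambda v_\nu\pm2\sqrt{a\lambda}\,(1-v_0)\big)+av_0(1-v_0)\\
&\ge v_\nu\big(1-\Lambda d(p)-4\sqrt{a\Lambda}-2aL\big)+\frac a{2L}\|v-p\|^2 .
\end{align*}
Choose $a$ so small that the last bracket is positive and $\lm(C)+a/2<\Lambda$. Every $A_0$ is within $O(\rho)$ of a matrix $A_*$, and
\[|\psi_A(v)-\psi_{A_*}(v)|\le\tfrac32\|A-A_*\|\,\|v-p\|^2 .\]
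It remains to take $\rho$ and $\delta$ small.
\end{proof}

Fix these constants. For a frame, define the symmetric operator $H$ on $T$ by
\[H[y]=C[y]+\tfrac a2\|y\|^2-B[y].\]
This is the quadratic term of $\psi_{A_0}$ along $\Sigma$ at $p$, so $H\succeq\delta I$. Put $Gx=H^{-1}\bar x$, and define a cubic form on $W$ by
\begin{equation}\label{eq:R}
R(z)=C_3(Gz)-2C[Gz]\big(z_\nu+\ip{BGz}\nu\big)+\chi\ip k{Gz}\big(\lambda\|Gz\|^2-2G[z]\big).
\end{equation}
Let $w\in W$, let $Q=P_WQP_W$ be symmetric, and let $\eps>0$ be small. For a unit vector $z\in W$ write $\omega=\ip wz$ and
\begin{equation}\label{eq:Phi}
\Phi(z)=\eps^2\big(Q[z]-\omega^2G[z]\big)+\eps^3\omega^3R(z).
\end{equation}
Finally, set
\[y^*=\eps\omega Gz,\quad v'=p+y^*+\gamma(y^*)\nu,\quad z'=z+\chi\ip z{y^*}k,\quad u'=z'-\ip{z'}{v'}p,\]
and
\begin{equation}\label{eq:Xi}
\Xi_\eps(z)=\big(u'/\|u'\|,\,v'/\|v'\|\big)\in X.
\end{equation}
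This point depends analytically on the frame and on $w,\eps,z$, and does not depend on $Q$. Its second component lies in $\Sigma$, and $\Xi_0(z)=(z,p)$. The next lemma is the central computation of the paper.

\begin{lemma}\label{lem:exp}
Let $\Phi_-=\max\{0,-\min_{W\cap\Sp}\Phi\}$. For small $\eps$ there is $(A,b)\in\cQ(K)$ such that
\[F_{A,b}(\Xi_\eps(z))=\Phi(z)+O(\eps^4+\Phi_-)\qquad(z\in W\cap\Sp).\]
The estimate is uniform over all frames and over bounded sets of $w$ and $Q$.
\end{lemma}

\begin{proof}
Take $A=A_0+\eps(pw^\top+wp^\top)+\eps^2Q$ and $F=F_{A,b(A)}$. Note that $A[p]=a$. Let $W'$ be the orthogonal complement of $W$ in $p^\perp$.

First consider points $(u,v)\in X$ for which $u$ and $v$ are positive multiples of
\begin{equation}\label{eq:near}
z+r-\zeta p\qquad\text{and}\qquad p+y+h\nu,
\end{equation}
where $z\in W\cap\Sp$, the vectors $r\in W'$ and $y\in T$ are $O(\eps)$, and $h=\gamma(y)+\eta$ with $0\le\eta=O(\eps^2)$. Put $r'=r-\chi\zeta k\in W'$. Orthogonality of $u$ and $v$ gives
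\[\zeta=\ip{z+r}{y+h\nu}=\ip zy+hz_\nu+\ip{r'}y+\chi\ip zy\ip ky+O(\eps^3).\]
Both normalizing factors in \eqref{eq:near} are $1+O(\eps^2)$. Moreover,
\[v-p=y+h\nu-\tfrac12\|y\|^2p+O(\eps^3),\qquad1-v_0=\tfrac12\|y\|^2+O(\eps^4).\]
Therefore
\begin{align*}
A[u]&=B[r']-2\eps\omega\zeta+\eps^2Q[z]+O(\eps^4),\\
\psi_A(v)&=h+\tfrac a2\|y\|^2-B[y]-2h\ip{By}\nu+\lambda\chi\ip ky\|y\|^2+O(\eps^4).
\end{align*}
Adding these equations, we obtain
\[F=\eta(1+O(\eps))+B[r']+O(\eps^2\|r'\|)+H[y]-2\eps\omega\ip zy+\eps^2Q[z]+S(y)+O(\eps^4),\]
where
\[S(y)=C_3(y)-2C[y]\big(\eps\omega z_\nu+\ip{By}\nu\big)+\chi\ip ky\big(\lambda\|y\|^2-2\eps\omega\ip zy\big).\]
Now
\begin{align*}
H[y]-2\eps\omega\ip zy&=H[y-y^*]-\eps^2\omega^2G[z],\\
S(y)&=\eps^3\omega^3R(z)+O(\eps^2\|y-y^*\|).
\end{align*}
Hence
\begin{equation}\label{eq:normal}
F=\Phi(z)+\eta(1+O(\eps))+B[r']+H[y-y^*]+O\big(\eps^2\|r'\|+\eps^2\|y-y^*\|+\eps^4\big).
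\end{equation}
At $\Xi_\eps(z)$ we have $\eta=0$, $y=y^*$ and $r'=O(\eps^2)$, so $F=\Phi(z)+O(\eps^4)$ there. Since $B[r']\ge\rho\|r'\|^2$ and $H\succeq\delta I$, formula \eqref{eq:normal} also gives $F\ge\Phi(z)-O(\eps^4)$ at all the points \eqref{eq:near}.

Next let $(u,v)\in X$ be any point with $F(u,v)<0$. We have $|u_0|=|\ip u{p-v}|\le\|v-p\|$. Lemma~\ref{lem:pos} gives
\[0>\rho\|P_{W'}u+\chi u_0k\|^2+\delta\|v-p\|^2-O(\eps\|v-p\|+\eps^2).\]
Thus $v-p$, $u_0$ and $P_{W'}u$ are $O(\eps)$. Also $\psi_A(v)<-A[u]\le O(\eps^2)$, which yields $v_\nu=O(\eps^2)$. So $(u,v)$ has the form \eqref{eq:near}, with uniform constants.

We conclude that $F\ge-\Phi_--O(\eps^4)$ on all of $X$. Fix $e\in\inte K^*$. Subtracting $2te$ from $b(A)$ adds $t\ip ev$ to $F$, and this makes $F$ nonnegative for some $t=O(\eps^4+\Phi_-)$.
\end{proof}

We first apply the expansion where the boundary is flat or round.

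\begin{proposition}\label{prop:umb}
Let $n\ge5$ and let $K$ be semialgebraic. If a nonempty open subset of $\Sigma$ consists of admissible umbilic points, then $K$ is not testable.
\end{proposition}

\begin{proof}
Suppose that $K$ is testable, and take $\varphi$ from Lemma~\ref{lem:fact}. Let $\Omega$ be a connected open semialgebraic subset of the given set. A connected totally umbilic hypersurface is part of a round sphere. Hence $\gamma$ is rotation invariant and $C_3=0$ at each point of $\Omega$.

On the manifold $\{(u,v)\in X:v\in\Omega\}$, the function $\varsigma(u,v)=\ip u{\nu(v)}$ can be used as a local coordinate near its zero set. By Proposition~\ref{prop:puiseux}, there are a point $(u^0,p)$ of this zero set and an integer $J$ with the following property. Near $(u^0,p)$, on the side $\varsigma>0$, each $\varphi_i$ is zero or a power of $\varsigma^{1/J}$ times a unit in $\varsigma^{1/J}$ and the remaining coordinates.

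We work at this $p$. Write $C+\frac a2I=\sigma I$, so that $\rho<\sigma<\Lambda$. Put $\chi_0=\sqrt{a/\sigma}$ and $c_0=\chi_0/\sigma^2$. Since $u^0\in T$ and $\dim T\ge3$, there are orthonormal $t_1,t_2,t_3\in T$ with $u^0=\frac{\sqrt3}2t_1-\frac12t_2$. For small $\tau=\tan\beta>0$, let $W$ have the orthonormal basis
\[t_1\cos\beta+\nu\sin\beta,\qquad t_2,\qquad t_3,\]
which we use to identify $W$ with $\R^3$. Choose
\[k=\nu\cos\beta-t_1\sin\beta,\quad\lambda=\sigma-\chi_0\tau^4,\quad\chi=-\sqrt{a/\lambda},\quad\eps=\tau^5,\quad\omega=z_1+2\tau^2\ell_0(z).\]
These data define a frame and a vector $w$. Let $\Xi(\tau,z)$ be the resulting map \eqref{eq:Xi}.

The vectors $t_1,t_2,t_3$ are eigenvectors of $H$, with eigenvalues $\sigma-\lambda\sin^2\beta$, $\sigma$ and $\sigma$. For $z\in\Sp^2$ this gives
\[G[z]=\frac{z_1^2}{\sigma+\chi_0\tau^6}+\frac{1-z_1^2}\sigma=\frac1\sigma-c_0\tau^6z_1^2+O(\tau^{12}).\]
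To compute $R$ up to $O(\tau^4)$, we may replace $\lambda$ by $\sigma$ and $\chi$ by $-\chi_0$. For these values,
\[G[z]=\frac1\sigma,\qquad\ip k{Gz}=-\frac{\tau z_1}\sigma,\qquad\|Gz\|^2=\frac{1+\tau^2z_1^2}{\sigma^2},\qquad\ip{BGz}\nu=-z_\nu .\]
Thus \eqref{eq:R} yields
\[R(z)=c_0(\tau^3z_1^3-\tau z_1)+O(\tau^4).\]
Given $q$ with $P^2+q\ge0$ on $\Sp^2$, take $Q[z]=\omega^2/\sigma+c_0\tau^8(\ell_0^2+q)$. By \eqref{eq:Phi},
\begin{align*}
\Phi&=c_0\tau^{15}\Big(\tau^3(\ell_0^2+q)+\tau\omega^2z_1(z_1-\omega)+\tau^3\omega^3z_1^3+O(\tau^4)\Big)\\
&=c_0\tau^{18}\big(P^2+q+O(\tau)\big).
\end{align*}
In particular $\Phi_-=O(\tau^{19})$, while $\eps^4=\tau^{20}$. Dividing the pair from Lemma~\ref{lem:exp} by $c_0\tau^{18}$ shows that $\Xi$ is cuspidal.

On the other hand, $\Xi$ is analytic near $(0,z^*)$ and $\Xi(0,z^*)=(u^0,p)$. The function $\varsigma(\Xi(\tau,z))=z_1\sin\beta+O(\tau^5)$ is $\tau$ times a unit at $(0,z^*)$. Hence so is $\varsigma(\Xi(\tau^J,z))^{1/J}$. The hypothesis of Lemma~\ref{lem:cusp} holds, and we have a contradiction.
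\end{proof}

The following theorem covers the orthant, which is the main setting of \cite{BN}, and the Lorentz cone, which is the case proposed there.

\begin{theorem}\label{th:five}
Let $n\ge5$. If the proper cone $K\subseteq\R^n$ is circular or has a facet, then $K$ is not testable. In particular, no polyhedral proper cone is testable.
\end{theorem}

\begin{proof}
We may assume that $K$ is semialgebraic. For a circular cone, every point of $\Sigma$ is umbilic. Points in the relative interior of a facet are umbilic as well. Apply Lemma~\ref{lem:adm} and Proposition~\ref{prop:umb}.
\end{proof}

For a general cone we pass to a subspace on which the boundary looks round. This uses two known elementary cases of the theorems of Dvoretzky and Birch type for polynomials; see \cite{Bir,DK}. We include the proofs.

\begin{lemma}\label{lem:dv}
The following statements hold.
\begin{enumerate}[(i)]
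\item A quadratic form on a Euclidean space of dimension $2m-1$ is a multiple of $\|x\|^2$ on some $m$-dimensional subspace.
\item A real cubic form on a space of dimension $12$ vanishes on some three-dimensional subspace.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take orthonormal eigenvectors with eigenvalues $\mu_1\le\dots\le\mu_{2m-1}$. For $i<m$, the plane of the $i$-th and $(2m-i)$-th eigenvectors contains a unit vector at which the form equals $\mu_m$. These vectors and the $m$-th eigenvector span the subspace.

(ii) Identify the space with the triples of quaternions. For a unit vector $x$, the vectors $x,\mathbf ix,\mathbf jx$ are orthonormal. The ten coefficients of the restriction of the form to their span, in this basis, give a continuous odd map from the $11$-sphere to $\R^{10}$. By the Borsuk--Ulam theorem it has a zero.
\end{proof}

We can now prove the main theorem, which makes no assumption on the shape of the cone.

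\begin{theorem}\label{th:all}
If $n\ge107$, then no proper cone $K\subseteq\R^n$ is testable.
\end{theorem}

\begin{proof}
Suppose that $K$ is testable, and take $\varphi$ from Lemma~\ref{lem:fact}. By Lemma~\ref{lem:adm} and Proposition~\ref{prop:umb}, there is a nonempty open semialgebraic set $\Omega\subseteq\Sigma$ of admissible points that are not umbilic.

Call a point of the manifold $\{(u,v)\in X:v\in\Omega\}$ \emph{regular} if each $\varphi_i$, restricted to this manifold, is zero or a unit near it. Generic points are regular. By the dimension formula for fibres, we can choose $p\in\Omega$ and a polynomial $\Pi$, not identically zero on $\Sp\cap p^\perp$, such that
\begin{equation}\label{eq:reg}
(u,p)\text{ is regular whenever }u\in\Sp\cap p^\perp\text{ and }\Pi(u)\ne0.
\end{equation}
We work at this $p$ and proceed in four steps.

\medskip
\emph{Step 1: choice of $k$ and $\lambda$.} The operator $D=C+(\frac a2-\rho)I$ on $T$ is positive definite and is not a multiple of the identity. Since $\dim T\ge105$, two applications of Lemma~\ref{lem:dv}(i) give a $27$-dimensional subspace $E\subseteq T$ and numbers $\sigma,\sigma'>0$ with
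\[D^{-1}[\xi]=\|\xi\|^2/\sigma,\qquad D^{-2}[\xi]=\sigma'\|\xi\|^2\qquad(\xi\in E).\]
We have $\lm(D)\le\sigma\le\lambda_{\max}(D)$ and $\lm(D)<\Lambda-\rho$. Choose a nonempty open interval $\mathcal I$ that does not contain $\sigma$ and lies between $\lm(D)$ and $\min\{\lambda_{\max}(D),\Lambda-\rho\}$.

Consider the vectors $u^*=t\cos\beta+\nu\sin\beta$, with $t\in T\cap\Sp$ and $0<\beta<\rho$, for which the number $\mu$ defined by
\begin{equation}\label{eq:mu}
1/D^{-1}[t]=\mu\sin^2\beta+\sigma\cos^2\beta
\end{equation}
belongs to $\mathcal I$. They form an open subset of $\Sp\cap p^\perp$. It is nonempty, because the left side of \eqref{eq:mu} takes every value between the extreme eigenvalues of $D$. Choose $u^*$ in this set with
\begin{equation}\label{eq:gen}
\Pi(u^*)\ne0,\qquad\sigma'':=\frac{D^{-2}[t]}{D^{-1}[t]^2\cos^2\beta}\ne\sigma^2\sigma'.
\end{equation}
Both conditions are open and dense; for the second, vary $\beta$. Put
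\[k=\nu\cos\beta-t\sin\beta,\qquad\lambda=\mu+\rho,\qquad g=1/(\sigma+\rho).\]
Then $\|k-\nu\|<\rho$, $\rho<\lambda<\Lambda$ and $\lambda g\ne1$.

\medskip
\emph{Step 2: the second order term.} Let $E_1=E\cap\{t,D^{-1}t,D^{-2}t\}^\perp$, which has dimension at least $24$. For $z=\theta u^*+\xi$ in $E_2=\R u^*\oplus E_1$, define
\[Yz=g\Big(\frac{\theta\,D^{-1}t}{D^{-1}[t]\cos\beta}+\sigma D^{-1}\xi\Big)\in T.\]
The choice of $E_1$ gives, for $z,\tilde z\in E_2$,
\begin{equation}\label{eq:Y}
\ip{Yz}{\tilde z}=g\ip z{\tilde z},\qquad\ip k{Yz}=-g\theta\tan\beta,\qquad\|Yz\|^2=g^2\big(\sigma''\theta^2+\sigma^2\sigma'\|\xi\|^2\big).
\end{equation}
Every three-dimensional $W\subseteq E_2$ gives a frame $(W,k,\lambda,\chi)$, with either sign of $\chi=\pm\sqrt{a/\lambda}$. For this frame,
\[Hy=Dy+\rho\,\overline{P_Wy}-\mu\sin^2\beta\,\ip tyt .\]
If $z\in W$, then $P_WYz=gz$, and \eqref{eq:mu} gives $HYz=g\sigma\bar z+g\rho\bar z=\bar z$. Thus on $W$ we have
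\[Gz=Yz,\qquad G[z]=g\|z\|^2,\qquad\ip{BGz}\nu=-\lambda gz_\nu .\]

\medskip
\emph{Step 3: the third order term.} By Step 2, $R$ is the restriction to $W$ of $R'+\chi R''$, where
\begin{align*}
R'(z)&=C_3(Yz)-2(1-\lambda g)z_\nu C[Yz],\\
R''(z)&=-g\theta\tan\beta\,\big(\lambda\|Yz\|^2-2g\|z\|^2\big).
\end{align*}
These cubic forms on $E_2$ depend neither on $W$ nor on the sign of $\chi$. Write
\[R'(\theta u^*+\xi)=r_0\theta^3+\theta^2r_1(\xi)+\theta r_2(\xi)+r_3(\xi),\]
with $r_j$ homogeneous of degree $j$. The form $r_1$ vanishes on a $23$-dimensional subspace of $E_1$. By Lemma~\ref{lem:dv}, this contains a $12$-dimensional subspace on which $r_2$ is a multiple of $\|\xi\|^2$. That in turn contains a three-dimensional subspace $V_1$ on which $r_3=0$.

Let $V=\R u^*\oplus V_1$. On its unit sphere $\|\xi\|^2=1-\theta^2$, so $R'$ and $R''$ are linear combinations of $\theta^3$ and $\theta$. By \eqref{eq:gen} and \eqref{eq:Y}, the coefficient of $\theta^3$ in $R''$ is nonzero. We can therefore fix the sign of $\chi$ so that
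\[R'+\chi R''=\alpha\theta^3+\alpha'\theta\quad\text{on }V\cap\Sp,\qquad\alpha\ne0.\]

Since $\Pi(u^*)\ne0$, the polynomial $\Pi$ is nonzero on a dense subset of $V\cap\Sp$. Choose $u^0$ in this subset with $\ip{u^0}{u^*}=\varkappa\sqrt3/2$ for some $\varkappa\in(0,1)$. Comparing inner products, we see that there is an isometry $\R^4\to V$ taking $(z^*,0)$ to $u^0$ and $(\varkappa,0,0,\sqrt{1-\varkappa^2})$ to $u^*$. Let $W$ be the image of $\R^3\times\{0\}$, identified with $\R^3$. Then $z^*$ corresponds to $u^0$, and $\theta=\varkappa z_1$ on $W$.

\medskip
\emph{Step 4: rotation of the frame.} For a vector $\ell\in W$ to be chosen, let $O_\tau=\exp(\tau(k\ell^\top-\ell k^\top))$. For small $\tau$, the quadruple $(O_\tau W,O_\tau k,\lambda,\chi)$ is a frame. Denote its operators by $B_\tau$ and $G_\tau$. The derivative of $B_\tau=O_\tau BO_\tau^\top$ at zero is $-\lambda(k\ell^\top+\ell k^\top)$. Hence, for $z\in W$,
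\begin{align*}
\frac d{d\tau}\Big|_{\tau=0}G_\tau[O_\tau z]&=2\ip\ell z\ip k{Yz}-2\lambda\ip k{Yz}\ip\ell{Yz}\\
&=-2g(1-\lambda g)\tan\beta\ \theta\ip\ell z .
\end{align*}
Identify $O_\tau W$ with $\R^3$ through $O_\tau$. Take $\eps=\tau$ and $\omega=z_1/(\varkappa\alpha^{1/3})$, using the real cube root. Given $q$ with $P^2+q\ge0$ on $\Sp^2$, take $Q[z]=g\omega^2+\tau(\ell_0^2+q)$. Formula \eqref{eq:Phi} becomes
\[\Phi=\tau^3\Big(\ell_0^2+q+z_1^6+\alpha'\omega^3\theta+2g(1-\lambda g)\tan\beta\ \omega^2\theta\ip\ell z\Big)+O(\tau^4).\]
Here $\omega^2\theta$ is a nonzero multiple of $z_1^3$, and $\lambda g\ne1$. So we can choose $\ell$, independently of $q$, to make the last two terms in the bracket add up to $-2z_1^3\ell_0$. Then
\[\Phi=\tau^3(P^2+q)+O(\tau^4).\]
By Lemma~\ref{lem:exp}, the corresponding family $\Xi(\tau,z)$ in \eqref{eq:Xi} is cuspidal. It is analytic, and $\Xi(0,z^*)=(u^0,p)$ is regular by \eqref{eq:reg}. This contradicts Lemma~\ref{lem:cusp} with $J=1$.
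\end{proof}

The next corollary states what the theorems mean for certificates of spherical convexity.

\begin{corollary}\label{cor:main}
Let $K$ be as in Theorem~\ref{th:five} or Theorem~\ref{th:all}.
\begin{enumerate}[(i)]
\item Any finite union of copositive shadows contained in $\cQ(K)$ misses a nonempty open set of pairs $(A,b)$ with $F_{A,b}>0$ on $X$. In particular, $\cQ(K)$ has no semidefinite representation.
\item Let $g_1,\dots,g_m$ be polynomials in $(u,v)$ that are nonnegative on $X$, and let $d\ge0$. There is a nonempty open set of $(A,b)\in\cQ(K)$ for which $F_{A,b}$ does not agree on $X$ with any $\sum_i\sigma_ig_i$, where the $\sigma_i$ are sums of squares of degree at most $2d$.
\end{enumerate}
\end{corollary}

\begin{proof}
The cone $\cQ(K)$ is the closure of its interior, and $F_{A,b}>0$ on $X$ at interior points. This proves (i). The pairs with a representation as in (ii) form a semidefinitely representable subset of $\cQ(K)$, with the Gram matrices of the $\sigma_i$ as auxiliary variables. So (ii) follows from (i).
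\end{proof}

Finally, circular cones do admit an exact test of another kind. It rests on the tractability of systems with few quadratic equations, which goes back to Barvinok \cite{Bar}. We use the following theorem of Grigoriev and Pasechnik \cite[Theorem 1.2 and Corollary 1.6]{GP}. For fixed $d$ and $m$, and rational data, one can decide in polynomial time whether a polynomial of degree $d$ in $m$ polynomials of degree at most two has a real zero. The number of variables is part of the input.

\begin{proposition}\label{prop:poly}
Given $n$ and rational $A,b,e,r$, one can decide in polynomial time whether $f$ is spherically convex on the set of unit vectors in the interior of the cone \eqref{eq:circ}.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:hess}, spherical convexity fails exactly when
\begin{multline*}
(\|u\|^2-1)^2+(\|v\|^2-1)^2+\ip uv^2+(\ip ev-s_1^2)^2\\
+(\ip ev^2-r-s_2^2)^2+\big(s_3^2F_{A,b}(u,v)+1\big)^2
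\end{multline*}
has a zero $(u,v,s)\in\R^{2n+3}$. This is a polynomial of degree four in seven quadratic polynomials.
\end{proof}

\section{Final remarks}

If an explicit condition is understood as a finite system of linear, semidefinite and copositivity constraints, then the conditions sought in \cite{BN} cannot be both necessary and sufficient. This holds for the Lorentz cone and the orthant from dimension five, and for every proper cone from dimension $107$. Three comments clarify the scope of this statement.

\begin{enumerate}
\item On the Lorentz cone and the orthant, the obstruction requires the linear term of $f$. By \cite{FN}, the slice $b=0$ of $\cQ(K)$ is polyhedral in both cases.
\item The obstruction does not require corners. It occurs near a single smooth boundary point, even a flat one.
\item The theorems do not exclude exact conic criteria for special classes of matrices, such as those in \cite{BN}, or infinite hierarchies of sufficient conditions. Nor do they exclude nonlinear descriptions, which exist for semialgebraic $K$ by quantifier elimination.
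\end{enumerate}

The number $107$ comes from Lemma~\ref{lem:dv}, and we do not expect it to be sharp. We do not know whether Theorem~\ref{th:all} holds for all $n\ge5$, or whether the Lorentz cone is testable in dimensions three and four. It would also be useful to know how large a semidefinite program must be to approximate $\cQ(K)$ to a given accuracy.

\end{document}
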